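# A short proof of the empirical approximation theorem for average cost Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dufour and Prieto-Rumeau approximate a Markov decision process with Borel spaces and unbounded cost by sampling a measure that dominates its transition kernel and by thinning its action sets. They bound the error in the optimal average cost, and the loss of the resulting policy, by Wasserstein and Hausdorff distances, and they deduce exponential concentration. We give a short proof of these results, with the same admissible range of perturbations and with one hypothesis removed. The two Bellman operators are compared only at value functions of the original model, so no regularity of the approximating value function is needed. Beyond elementary analysis and probability, the proof uses Banach's fixed point theorem and a measurable selection theorem.

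**Keywords:** Markov decision processes; average cost; empirical measure; Wasserstein distance; weighted span seminorm

**AMS Subject Classification:** 90C40

## 1. Introduction

The subject of this paper is the approximation of a Markov decision process (MDP) under the long-run average cost criterion. The transition kernel has the form $q(y|x,a)\mu(dy)$. Substituting an empirical measure $\mu_n$ for $\mu$ and renormalizing, as Rust [11] did for discounted problems, gives a model whose state lies in a finite set after one step. The action sets may also be replaced with subsets at Hausdorff distance of order $\mathfrak d$.

The main result of Dufour and Prieto-Rumeau [5] has two parts. The optimal average cost changes by $O(W_1(\mu,\mu_n)+\mathfrak d)$ ([5], Theorem 4.3). Under an ergodicity condition, the approximating model has canonical policies, and each of them is optimal for the original model up to an error of that order ([5], Theorems 5.3 and 5.5). Both errors satisfy exponential concentration inequalities ([5], Theorems 4.4 and 5.6).

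The proof in [5] solves the optimality equation of each model by a vanishing discount argument and Ascoli's theorem. For the approximating model it invokes a geometric ergodicity theorem, and it proves uniqueness by analysing recurrent and transient classes. The solution is only known to be locally Lipschitz, so a globally Lipschitz substitute is constructed and carried back to the original model. The concentration of $W_1(\mu,\mu_n)$ is quoted from [2].

We prove all five theorems without these steps. The simplifications are the following.

- For the optimal cost, no average cost optimality equation is solved. A relative discounted value function of the original model nearly solves the equations of both models, and this is enough.
- For the policy, one contraction estimate gives existence, uniqueness and stability of the solution. A canonical policy of the approximating model then nearly attains the minimum in the *original* equation. The Lipschitz condition (D3) of [5] on the approximating action sets becomes unnecessary.
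- The concentration inequality follows from a finite partition and Chernoff's bound.

The tools come from earlier work. Bounding the average cost by a Bellman residual goes back at least to Odoni [10]. Span contraction is classical for bounded costs [8]. The weighted seminorm and the centring argument in Proposition 5.1 are those of Hairer and Mattingly ([7], Lemma 2.1), and Shen, Obermayer and Stannat [13] used them to solve average cost optimality equations. The comparison of minimizers in Theorem 5.3 is familiar from discounted problems [14]. Its closest analogue is the weighted norm bound of Bozkurt et al. ([3], Theorem 2), which also tests the models only at the true value function. What we contribute is the reduction of the theorems of [5] to these tools.

Among related average cost results, Gordienko et al. [6] bound the loss by a Kantorovich distance, with hypotheses on both models. Zhou, Song and Yüksel [15] treat bounded costs, and they review earlier bounds that assume both Bellman operators to be contractions. Saldi, Yüksel and Linder [12] prove convergence of finite approximations under weaker continuity conditions, and [1] treats continuous time. None of these results is used below.

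Section 2 describes the original model and Section 3 the approximating ones. The optimal cost is treated in Section 4 and the policy in Section 5.

**Notation.** We write $\nu(u)=\int u\,d\nu$, and $\operatorname{Lip}(u)$ for the least Lipschitz constant of $u$. Given $w:X\to[1,\infty)$, let $\mathbb B_w$ be the Banach space of Borel functions on $X$ with $\|u\|=\sup|u|/w<\infty$. The Hausdorff distance is $\rho_H$. For probability measures with finite first moment, $W_1(\mu,\nu)$ is the supremum of $|\nu(u)-\mu(u)|$ over 1-Lipschitz $u$. Thus
$$|\nu(u)-\mu(u)|\le \operatorname{Lip}(u)\,W_1(\mu,\nu).\tag{1.1}$$

## 2. The original control model

The model $\mathcal M$ has Borel state and action spaces $(X,\rho_X)$ and $(A,\rho_A)$, non-empty action sets $A(x)$, a transition kernel $Q$ and a cost function $c$. The set $\mathbb K=\{(x,a):a\in A(x)\}$ is Borel and carries the metric $\rho=\rho_X+\rho_A$. Throughout, $k=(x,a)$ and $k'=(x',a')$ denote points of $\mathbb K$, and $Qu(k)=\int u(y)Q(dy|k)$.

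Policies may be randomized and history dependent. A Borel function $f$ with $f(x)\in A(x)$ for all $x$ is called a selector, and is identified with a stationary policy. For $0<\alpha<1$, put
$$V_\alpha(x,\pi)=\sum_{t\ge0}\alpha^tE^{\pi,x}[c(x_t,a_t)],\qquad J(x,\pi)=\limsup_{N\to\infty}\frac1N\sum_{t<N}E^{\pi,x}[c(x_t,a_t)].$$
The infima over $\pi$ are $V^*_\alpha(x)$ and $J^*(x)$. The hypotheses below are those of [5], under the same letters.

**Assumption A.**

(A1) Each $A(x)$ is compact, and $\rho_H(A(x),A(x'))\le L_\Psi\rho_X(x,x')$.

(A2) There are an $L_w$-Lipschitz function $w:X\to[1,\infty)$ and constants $0<d<1$ and $b>0$ with $Qw(k)\le dw(x)+b$.

(A3) The function $c$ is $L_c$-Lipschitz, and $|c(k)|\le\bar c\,w(x)$.

**Assumption B.**

(B1) $Q(dy|k)=q_k(y)\mu(dy)$, where $\mu$ is a probability measure with $\mu(w)<\infty$, and $q_k(y)\ge0$ is jointly measurable.

(B2) There are positive constants $\bar q,L_q,L_{wq}$ such that, for all $k,k'$ and $y$,
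$$q_k(y)\le\bar q\,w(x),\qquad |q_k(y)-q_{k'}(y)|\le L_q\rho(k,k'),$$
$$\operatorname{Lip}(q_k)\le L_q,\qquad \operatorname{Lip}(wq_k)\le L_{wq}w(x).$$

(B3) $\int\exp\{\mathfrak a\rho_X(y,z_1)\}\mu(dy)<\infty$ for some $\mathfrak a>0$ and $z_1\in X$.

The next condition is used only in Theorems 4.3 and 4.4.

**Assumption C.** There are $\bar x\in X$ and $\bar h>0$ such that $h_\alpha=V^*_\alpha-V^*_\alpha(\bar x)$ satisfies $\|h_\alpha\|\le\bar h$ for all $0<\alpha<1$.

We use the measurable selection theorem in the following form ([4], Corollary 1). *Let $D\subseteq X\times A$ be Borel, with non-empty compact sections $D_x$. Let $F:D\to\mathbb R$ be Borel and continuous on each section. Then there is a Borel function $f$ such that $f(x)$ minimizes $F(x,\cdot)$ over $D_x$ for every $x$.* In particular, the minimum is a Borel function of $x$.

## 3. The approximating models

Let $\mu_n$ be the empirical measure of $n$ independent random variables with law $\mu$, defined on $(\Omega,\mathcal F,\mathbb P)$. Outer probability is denoted by $\mathbb P^*$. The following fact is known [2], and we prove it by a standard partition argument.

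**Lemma 3.1.** *Under (B3), for each $\gamma>0$ there are $S,\tau>0$ such that $\mathbb P\{W_1(\mu,\mu_n)>\gamma\}\le Se^{-\tau n}$ for all $n\ge1$.*

*Proof.* Extend $z_1$ to a dense sequence $(z_j)$ in $X$. By dominated convergence, there is $N$ such that $\varphi_0=\min_{j\le N}\rho_X(\cdot,z_j)$ has $\mu(\varphi_0)\le\gamma/4$. Partition $X$ into Borel sets $B_1,\dots,B_N$ with $\varphi_0=\rho_X(\cdot,z_j)$ on $B_j$, and put $\varphi_j=\rho_X(z_1,z_j)\mathbf 1_{B_j}$.

A 1-Lipschitz function $u$ with $u(z_1)=0$ differs from $\sum_j u(z_j)\mathbf 1_{B_j}$ by at most $\varphi_0$, and $|u(z_j)|\le\rho_X(z_1,z_j)$. Hence
$$W_1(\mu,\mu_n)\le2\mu(\varphi_0)+\sum_{j=0}^N|\mu_n(\varphi_j)-\mu(\varphi_j)|.$$
So $W_1(\mu,\mu_n)>\gamma$ forces $\mu_n(\xi)>0$ for one of the $2N+2$ functions
$$\xi=\pm(\varphi_j-\mu(\varphi_j))-\gamma/(2N+2).$$
By (B3), each map $s\mapsto\mu(e^{s\xi})$ is finite near $0$. At $0$ it has value $1$ and derivative $\mu(\xi)<0$. Thus there are $s,\tau>0$ with $\mu(e^{s\xi})\le e^{-\tau}$ for all these $\xi$. Markov's inequality gives $\mathbb P\{\mu_n(\xi)>0\}\le\mu(e^{s\xi})^n\le e^{-\tau n}$, and we take $S=2N+2$. □

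All remaining estimates are deterministic.

**Assumption D.** For each $\mathfrak d>0$ we are given sets $A_{\mathfrak d}(x)$ with the following properties.

(D1) Each $A_{\mathfrak d}(x)$ is a non-empty closed subset of $A(x)$, and $\{(x,a):a\in A_{\mathfrak d}(x)\}$ is Borel.

(D2) $\rho_H(A(x),A_{\mathfrak d}(x))\le\mathfrak d\,w(x)$.

Assumptions A, B and D are in force from now on, and we set $A_0(x)=A(x)$. We keep the thresholds of [5],
$$\mathfrak c_2=\frac{1-d}{4(L_q+L_{wq})}\ \ge\ \mathfrak c_3=\frac{1-d}{4\big(L_{wq}+L_q(1+4(d+b))\big)},$$
and abbreviate
$$\lambda=\frac{1+d}2,\qquad\kappa=1+2b,\qquad R=\frac{2b}{1-\lambda}.$$

**Definition 3.2.** Let $\mathfrak d\ge0$, and let $\nu$ be a probability measure on $X$ with finite first moment and
$$W:=W_1(\mu,\nu)\le\mathfrak c_2.$$
The model $\mathcal M_{\nu,\mathfrak d}$ has state space $X$, action sets $A_{\mathfrak d}(x)$, cost $c$, and the kernel given by
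$$Q_\nu u(k)=\nu(uq_k)/\nu(q_k).$$
Its average cost is $J_{\nu,\mathfrak d}(x,\pi)$, with infimum $J^*_{\nu,\mathfrak d}(x)$.

The symbols $\nu$, $\mathfrak d$ and $W$ keep this meaning below. The approximating model of [5] is $\mathcal M_{\mu_n,\mathfrak d}$. Since $\mathcal M=\mathcal M_{\mu,0}$, every result about these models also applies to $\mathcal M$.

**Lemma 3.3.** *The kernel $Q_\nu$ is well defined, and for $u\in\mathbb B_w$,*
$$Q_\nu w(k)\le\lambda w(x)+2b\le\kappa w(x),\tag{3.1}$$
$$|Q_\nu u(k)-\nu(uq_k)|\le\kappa L_qW\|u\|\,w(x).\tag{3.2}$$

*Proof.* As $\mu(q_k)=1$, (1.1) gives $|1-\nu(q_k)|\le L_qW\le1/4$. Applied to $wq_k$, it gives
$$(1-L_qW)\,Q_\nu w(k)\le\nu(wq_k)\le(d+L_{wq}W)w(x)+b.$$
Since $W\le\mathfrak c_2$ implies $d+L_{wq}W\le\lambda(1-L_qW)$, we obtain (3.1). The left side of (3.2) equals $|1-\nu(q_k)|\,|Q_\nu u(k)|$, so (3.2) follows from (3.1). □

For $u\in\mathbb B_w$, the map $k\mapsto\nu(uq_k)$ is $L_q\nu(w)\|u\|$-Lipschitz by (B2). Hence $c+Q_\nu u$ is continuous. By the selection theorem and (3.1), the Bellman operator
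$$T_{\nu,\mathfrak d}u(x)=\min_{a\in A_{\mathfrak d}(x)}\{c(x,a)+Q_\nu u(x,a)\}$$
maps $\mathbb B_w$ into itself, and some selector attains the minimum. This operator commutes with the addition of constants. We write $T=T_{\mu,0}$.

**Lemma 3.4.** *Let $v\in\mathbb B_w$, $g\in\mathbb R$ and $\eta\ge0$, and put $r(k)=c(k)+Q_\nu v(k)-v(x)-g$.*

(i) *If a selector $f$ of $\mathcal M_{\nu,\mathfrak d}$ has $r(x,f(x))\le\eta w(x)$ for all $x$, then $J_{\nu,\mathfrak d}(\cdot,f)\le g+R\eta$.*

(ii) *If $\|T_{\nu,\mathfrak d}v-v-g\|\le\eta$, then $|J^*_{\nu,\mathfrak d}-g|\le R\eta$ on $X$.*

*Proof.* Fix a policy $\pi$ of $\mathcal M_{\nu,\mathfrak d}$ and an initial state $x$. Iterating (3.1) gives
$$E[w(x_t)]\le\lambda^tw(x)+R.\tag{3.3}$$
So $E[v(x_t)]$ is bounded in $t$. Since $E[Q_\nu v(x_t,a_t)]=E[v(x_{t+1})]$, telescoping yields
$$J_{\nu,\mathfrak d}(x,\pi)=g+\limsup_{N\to\infty}\frac1N\sum_{t<N}E[r(x_t,a_t)].$$
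With (3.3), this proves (i). In (ii), we have $r(x,a)\ge-\eta w(x)$ for all $a\in A_{\mathfrak d}(x)$, so every policy costs at least $g-R\eta$. Part (i) applies to a selector attaining $T_{\nu,\mathfrak d}v$ and gives the upper bound. □

## 4. Approximation of the optimal cost

We first compare the two Bellman operators. For $m>0$ define
$$\ell_m=L_c+L_q\mu(w)m,\qquad K_m=m(\kappa L_q+L_{wq}+\bar qL_w)+\bar q\,\ell_m(1+L_\Psi),$$
$$\Delta_m=K_mW+\ell_m\mathfrak d.$$
The constants $K_m$ and $\ell_m$ do not depend on $\nu$ or $\mathfrak d$.

**Proposition 4.1.** *Suppose that $v\in\mathbb B_w$, $\|v\|\le m$, and $v-\alpha Tv$ is constant for some $0<\alpha\le1$. Then*
$$|Q_\nu v(k)-Qv(k)|\le K_mW\,w(x)\qquad\text{and}\qquad\|T_{\nu,\mathfrak d}v-Tv\|\le\Delta_m.$$

*Proof.* The function $F=c+Qv$ is $\ell_m$-Lipschitz on $\mathbb K$. Let $D\subseteq A(x)$ and $D'\subseteq A(x')$ be non-empty and compact. Matching a minimizer in either set with a nearest point of the other gives
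$$\Big|\min_DF(x,\cdot)-\min_{D'}F(x',\cdot)\Big|\le\ell_m\big(\rho_X(x,x')+\rho_H(D,D')\big).\tag{4.1}$$
By (A1), therefore, $\operatorname{Lip}(v)\le\operatorname{Lip}(Tv)\le\ell_m(1+L_\Psi)$.

Fix $y,z\in X$ and let $\theta=v(y)/w(y)$, so that $|\theta|\le m$. In the decomposition $vq_k=\theta wq_k+(v-\theta w)q_k$, the factor $v-\theta w$ vanishes at $y$. Hence (B2) gives
$$|(vq_k)(z)-(vq_k)(y)|\le\big(mL_{wq}+\bar q(\operatorname{Lip}(v)+mL_w)\big)\,w(x)\,\rho_X(y,z).$$
The first claim follows from (3.2) and from (1.1) applied to $vq_k$.

In the minimum defining $T_{\nu,\mathfrak d}v(x)$, replacing $Q_\nu$ with $Q$ thus changes the value by at most $K_mWw(x)$. Then replacing $A_{\mathfrak d}(x)$ with $A(x)$ changes it by at most $\ell_m\mathfrak d\,w(x)$, by (4.1) and (D2). □

To use Assumption C we need the textbook discounted optimality equation ([9], Chapter 8). We include its proof.

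**Lemma 4.2.** *For $0<\alpha<1$, we have $V^*_\alpha\in\mathbb B_w$ and $V^*_\alpha=T(\alpha V^*_\alpha)$.*

*Proof.* The weight $w'=w+b/(1-\alpha)$ defines an equivalent norm on $\mathbb B_w$, and (A2) gives $\alpha Qw'(k)\le\alpha(2-\alpha)w'(x)$. As $\alpha(2-\alpha)<1$, the map $u\mapsto T(\alpha u)$ is a contraction in that norm. Its fixed point $V$ satisfies $V(x)\le c(k)+\alpha QV(k)$, with equality along a selector $f$. Iterate this inequality, noting that $\alpha^tE^{\pi,x}[V(x_t)]\to0$ by (3.3). We get $V\le V_\alpha(\cdot,\pi)$ for every $\pi$, with equality for $f$. □

**Theorem 4.3.** *Under Assumptions A, B, C and D, the function $J^*$ is a constant $g^*$. Put $\mathbf G_1=RK_{\bar h}$ and $\mathbf G_2=R\ell_{\bar h}$. Whenever $W_1(\mu,\nu)\le\mathfrak c_2$ and $\mathfrak d\ge0$,*
$$|J^*_{\nu,\mathfrak d}(x)-g^*|\le\mathbf G_1W_1(\mu,\nu)+\mathbf G_2\mathfrak d\qquad\text{for all }x\in X.$$

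*Proof.* Let $v=\alpha h_\alpha$ and $g_\alpha=(1-\alpha)V^*_\alpha(\bar x)$. Lemma 4.2 says that $Tv=g_\alpha+h_\alpha$. Thus $v-\alpha Tv$ is constant, and $Tv-v-g_\alpha=(1-\alpha)h_\alpha$. Proposition 4.1 and Lemma 3.4(ii) give
$$|J^*_{\nu,\mathfrak d}(x)-g_\alpha|\le R\big((1-\alpha)\bar h+\Delta_{\bar h}\big).\tag{4.2}$$
For $(\nu,\mathfrak d)=(\mu,0)$ we have $\Delta_{\bar h}=0$, so $g_\alpha\to J^*(x)$ as $\alpha\uparrow1$, for every $x$. Hence $J^*$ is constant. Now let $\alpha\uparrow1$ in (4.2) for general $(\nu,\mathfrak d)$. □

In the next statement, $J^*_{\mu_n,\mathfrak d}$ may be defined in any way when $W_1(\mu,\mu_n)>\mathfrak c_2$.

**Theorem 4.4.** *Under Assumptions A, B, C and D, for each $\varepsilon>0$ there are $S,\tau>0$ such that, for all $n\ge1$ and $0\le\mathfrak d\le\varepsilon/(2\mathbf G_2)$,*
$$\mathbb P^*\Big\{\sup_x|J^*_{\mu_n,\mathfrak d}(x)-g^*|>\varepsilon\Big\}\le Se^{-\tau n}.$$

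*Proof.* By Theorem 4.3, the event implies $W_1(\mu,\mu_n)>\min\{\mathfrak c_2,\varepsilon/(2\mathbf G_1)\}$. Apply Lemma 3.1. □

## 5. Approximation of an optimal policy

As in [5], Assumption C is now replaced with the following condition, in which $d$ is the constant of (A2).

**Assumption E.** For all $k,k'\in\mathbb K$,
$$\int_Xw(y)\,|Q(dy|k)-Q(dy|k')|=\mu(|wq_k-wq_{k'}|)\le d\,(w(x)+w(x')).$$

The constant functions form a one-dimensional subspace of $\mathbb B_w$. The quotient $\mathbb B_w/\mathbb R$ is therefore a Banach space, with norm
$$[u]=\min_{s\in\mathbb R}\|u-s\|,$$
and $T_{\nu,\mathfrak d}$ acts on it.

**Proposition 5.1.** *Under Assumption E, if $W\le\mathfrak c_3$, then*
$$[T_{\nu,\mathfrak d}(v+u)-T_{\nu,\mathfrak d}v]\le\lambda[u]\qquad\text{for all }u,v\in\mathbb B_w.$$

*Proof.* Adding a constant to $u$ changes neither side, so assume $\|u\|=[u]$. The function $|wq_k-wq_{k'}|$ is $L_{wq}(w(x)+w(x'))$-Lipschitz. By (1.1) and Assumption E, its $\nu$-integral is at most $(d+L_{wq}W)(w(x)+w(x'))$. Using (3.2) at $k$ and $k'$, and then $W\le\mathfrak c_3$, we get
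$$\begin{aligned}|Q_\nu u(k)-Q_\nu u(k')|&\le\big(d+(L_{wq}+\kappa L_q)W\big)[u]\,(w(x)+w(x'))\\&\le\lambda[u]\,(w(x)+w(x')).\end{aligned}$$
Thus the closed intervals with centres $Q_\nu u(k)$ and radii $\lambda[u]w(x)$ meet pairwise. The supremum $s$ of their left endpoints belongs to all of them, that is,
$$|Q_\nu u(k)-s|\le\lambda[u]\,w(x)\qquad\text{for all }k.$$
Taking minima over $A_{\mathfrak d}(x)$ gives $\|T_{\nu,\mathfrak d}(v+u)-T_{\nu,\mathfrak d}v-s\|\le\lambda[u]$. □

The average cost optimality equation (ACOE) of $\mathcal M_{\nu,\mathfrak d}$ is
$$g+h=T_{\nu,\mathfrak d}h,\qquad(g,h)\in\mathbb R\times\mathbb B_w.$$
A selector attaining the minimum in $T_{\nu,\mathfrak d}h$ at every state, for a solution $(g,h)$, is called *canonical*. From now on, $m=\bar c/(1-\lambda)$.

**Theorem 5.2.** *Under Assumptions A, B, D and E, let $W_1(\mu,\nu)\le\mathfrak c_3$ and $\mathfrak d\ge0$.*

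(i) *The ACOE of $\mathcal M_{\nu,\mathfrak d}$ has a solution. Every solution satisfies $J^*_{\nu,\mathfrak d}\equiv g$ and $[h]\le m$.*

(ii) *The function $h$ is unique up to an additive constant.*

(iii) *Canonical policies exist, do not depend on the choice of $h$, and are average optimal for $\mathcal M_{\nu,\mathfrak d}$.*

*Proof.* A function $h$ solves the ACOE for some $g$ exactly when its class is a fixed point of $T_{\nu,\mathfrak d}$ in $\mathbb B_w/\mathbb R$. Proposition 5.1 and Banach's theorem give existence and (ii). Moreover,
$$[h]=[T_{\nu,\mathfrak d}h]\le\lambda[h]+[T_{\nu,\mathfrak d}0]\le\lambda[h]+\bar c,$$
so $[h]\le m$. Minimizing selectors exist, and adding a constant to $h$ does not change them. Lemma 3.4 with $\eta=0$ shows that $J^*_{\nu,\mathfrak d}\equiv g$ and that these selectors are optimal. □

In particular, the solution vanishing at a given point $\bar x$ has norm at most $2\bar c(1+w(\bar x))/(1-d)$. This implies the norm bound in ([5], Theorem 5.3(i)). Taking $(\nu,\mathfrak d)=(\mu,0)$ shows that $J^*$ is again a constant $g^*$.

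**Theorem 5.3.** *Under Assumptions A, B, D and E, put*
$$\mathbf H_1=2R\Big(1+\frac\kappa{1-\lambda}\Big)K_m,\qquad\mathbf H_2=2R\Big(1+\frac\kappa{1-\lambda}\Big)\ell_m.$$
*Whenever $W_1(\mu,\nu)\le\mathfrak c_3$ and $\mathfrak d\ge0$, every canonical policy $f$ of $\mathcal M_{\nu,\mathfrak d}$ satisfies*
$$J(x,f)\le g^*+\mathbf H_1W_1(\mu,\nu)+\mathbf H_2\mathfrak d\qquad\text{for all }x\in X.$$

*Proof.* Write $\hat T=T_{\nu,\mathfrak d}$ and $\Delta=\Delta_m$. By Theorem 5.2, choose $h$ with $Th=g^*+h$ and $\|h\|\le m$, and let $\hat h$ solve the ACOE of $\mathcal M_{\nu,\mathfrak d}$. Proposition 4.1 applies to $h$ with $\alpha=1$. Together with Proposition 5.1, it gives
$$e:=[\hat h-h]=[\hat T\hat h-Th]\le[\hat T\hat h-\hat Th]+\|\hat Th-Th\|\le\lambda e+\Delta.$$
Thus $e\le\Delta/(1-\lambda)$. Add a constant to $\hat h$ so that $\|\hat h-h\|=e$. By (3.1), we then have $|Q_\nu\hat h(k)-Q_\nu h(k)|\le\kappa e\,w(x)$ on $\mathbb K$. Using this bound and Proposition 4.1, we find for $k=(x,f(x))$ that
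$$\begin{aligned}c(k)+Qh(k)&\le c(k)+Q_\nu\hat h(k)+(\Delta+\kappa e)w(x)\\&=\hat T\hat h(x)+(\Delta+\kappa e)w(x)\\&\le\hat Th(x)+(\Delta+2\kappa e)w(x)\\&\le g^*+h(x)+2(\Delta+\kappa e)w(x).\end{aligned}$$
Lemma 3.4(i), applied to $\mathcal M$, yields $J(x,f)\le g^*+2R(\Delta+\kappa e)$. The bound on $e$ completes the proof. □

Let $f_{n,\mathfrak d}$ be any canonical policy of $\mathcal M_{\mu_n,\mathfrak d}$ when $W_1(\mu,\mu_n)\le\mathfrak c_3$. Otherwise $J(\cdot,f_{n,\mathfrak d})$ may be defined in any way.

**Theorem 5.4.** *Under Assumptions A, B, D and E, for each $\varepsilon>0$ there are $S,\tau>0$ such that, for all $n\ge1$ and $0\le\mathfrak d\le\varepsilon/(2\mathbf H_2)$,*
$$\mathbb P^*\Big\{\sup_xJ(x,f_{n,\mathfrak d})-g^*>\varepsilon\Big\}\le Se^{-\tau n}.$$

*Proof.* By Theorem 5.3, the event implies $W_1(\mu,\mu_n)>\min\{\mathfrak c_3,\varepsilon/(2\mathbf H_1)\}$. Apply Lemma 3.1. □

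*Remark 5.5.* Theorems 4.3 and 4.4 also hold with Assumption E in place of C, and $m$ in place of $\bar h$. Indeed, the function $h$ in the proof of Theorem 5.3 satisfies $\|T_{\nu,\mathfrak d}h-h-g^*\|\le\Delta_m$ whenever $W\le\mathfrak c_2$, so Lemma 3.4(ii) applies.
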